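# Strategyproof Representative Ranking with Self-Reported Protected Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Representative ranking makes every prefix of a result list mirror the demographics of the candidate pool. When attributes are self-reported, a candidate can move up by lying. We determine what it costs to remove this incentive.

Suppose $n$ candidates fall into $\ell$ groups of comparable size, independently of their scores. Allow prefix counts to be off by $\Delta$, and allow a lie to gain $\varepsilon$. Up to constants and mild range conditions, each position $j$ can be filled from the best $R_j$ candidates if and only if

$$\sum_j \frac{j}{R_j}\;\lesssim\;\frac{(\ell\Delta+\varepsilon n)^2}{\ell\ln\ell}.$$

In particular, with no incentive to lie and constant $\Delta$, the top $K$ results must be spread over the best $\Theta(K^2)$ candidates.

When public information partly predicts the attribute, we give a strategyproof algorithm with $\Delta=2$. It attains a $1-\delta$ fraction of the optimal strategyproof utility, provided that result pages are long enough. Both of our algorithms run in polynomial time, and their incentive and representation guarantees hold for every profile of reports.

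## 1 Introduction

Geyik, Ambler and Kenthapadi [1] designed and deployed a re-ranking framework in which each group receives its proportional share of every prefix, up to rounding. They concluded by asking how such algorithms can be made incentive compatible when attributes are self-reported, and how the target proportions should be chosen.

Four candidates suffice to show the difficulty. If their attributes, in score order, are $(M,M,F,F)$, then the DetGreedy algorithm of [1] puts the second candidate third. If he reports $F$, it puts him second. Removing every such gain means that nobody's prospects may depend on their own report. Yet the list must be balanced according to those same reports. A suitably correlated uniform lottery achieves both, but it ignores the scores.

This paper determines how much better one can do. Our contributions are:

- **A tight trade-off among incentives, representation and merit** when attributes are independent of scores (Theorems 3 and 5). It covers all positions at once and has the right dependence on the number of groups.
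- **A near-optimal algorithm when scores or other public data predict the attribute** (Theorem 4). It cancels imbalances exactly by a determinant identity, in which the weight given to each set of candidates is independent of that set's own reports.
- **An impossibility result for the exact quotas of [1]** (Theorem 6). With two equally likely groups and no such predictor, even the first two results rarely come from the top of the pool.
- **A characterization of the targets** (Proposition 1). The pool's own distribution is the only target that a strategyproof algorithm can meet.

Our measures are defined in §2, the algorithms in §3, and the lower bounds in §4. Earlier work is discussed in §5, and §6 lists what remains open. All proofs are in the appendix.

## 2 Measuring Incentives, Representation and Merit

### 2.1 Intuition Behind the Model

Scores are public, while attributes are reported and cannot be verified. A *mechanism* maps the reports to a random ranking of all candidates. We require incentives and representation to hold for **all** reports. A probabilistic model of the reports is used only to evaluate merit.

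| Notation | Meaning |
|---|---|
| $1,\dots,n$ | Candidates, with scores $s_1\ge\dots\ge s_n\ge0$ |
| $A=\{1,\dots,\ell\}$ | Attribute values, $\ell\ge2$ |
| $x\in A^n$ | Profile of reports |
| $n_a$ | Number of candidates reporting $a$ |
| $\mathrm{count}_k(a)$ | Number of those candidates in the top $k$ |
| $P_{ik}(x)$ | Probability that candidate $i$ is in the top $k$ |

### 2.2 Measures

**Definition (incentives).** A mechanism is *$\varepsilon$-strategyproof* if $|P_{ik}(x)-P_{ik}(x')|\le\varepsilon$ for all $i$ and $k$ whenever $x$ and $x'$ differ only in coordinate $i$. It is *strategyproof* if $\varepsilon=0$.

Equivalently, a lie gains at most $\varepsilon$ in expectation for every nonincreasing $[0,1]$-valued utility of one's position.

**Definition (representation).** A mechanism has *slack* $\Delta$ if every ranking it can output, on every profile, satisfies
$$|\mathrm{count}_k(a)-kn_a/n|\le\Delta\qquad\text{for all }k,a.$$
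It meets *exact quotas at $k$* if every $\mathrm{count}_k(a)$ is always $\lfloor kn_a/n\rfloor$ or $\lceil kn_a/n\rceil$.

**Definition (merit).** A mechanism has *depth* $(R_1,\dots,R_K)$ *with confidence* $c$ if, for each $j\le K$, position $j$ holds one of the best $R_j$ candidates with probability at least $c$. The probability is over the reports and the mechanism's coins.

Sorting by score has depth $R_j=j$. We call the reports *$B$-balanced* if they are i.i.d. from a distribution $p$ with $\max_a p_a\le B\min_a p_a$. For nondecreasing integers $R_j\ge j$, write

$$S=\sum_{j=1}^K\frac{j}{R_j},\qquad \Gamma=\frac{(\ell\Delta+\varepsilon n)^2}{\ell\ln\ell}.$$

## 3 Strategyproof Ranking Algorithms

### 3.1 Desired Distribution and Rounding

The framework of [1] permits any target distribution. Our restriction to $n_a/n$ loses nothing.

**Proposition 1.** *Fix a strategyproof mechanism and group sizes $(n_a)$. The average of $\mathbb E\,\mathrm{count}_k(a)$ over the profiles with these sizes is exactly $kn_a/n$.*

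The proof is in §A.1. Hence a target that is determined by the group sizes, and is met to within $\Delta$ candidates at prefix $k$, lies within $\Delta/k$ of the pool's distribution.

We use the cumulative rounding theorem of Gölz, Peters and Procaccia, specialized to a star graph.

**Lemma 2** ([2, Theorem 4]). *Let $w_1,\dots,w_m$ be distributions on a finite set of classes. One can sample, in polynomial time, a sequence of classes whose $j$-th term has distribution $w_j$, such that for all $c$ and $k$ the number of occurrences of $c$ among the first $k$ terms is the floor or ceiling of $\sum_{j\le k}w_j(c)$.*

To *shuffle* a set of candidates, apply Lemma 2 with every $w_j$ equal to the set's attribute distribution. Then place each group's members uniformly at random in that group's positions. Every candidate's position is uniform, and the set's own exact quotas hold at every prefix.

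Our algorithms assign candidates to consecutive blocks of positions and then shuffle each block. This has two consequences:

- **(S1)** Between block ends, $P_{ik}$ is linear in $k$.
- **(S2)** If all counts are within $h$ of proportional at the block ends, the slack is at most $h+1$.

### 3.2 Attributes Independent of Scores (AuditRaffle)

AuditRaffle plans to raffle each block among a pool of strong candidates. It commits to a candidate's chances *before* reading that candidate's report, and abandons the plan if the imbalance grows too large. When $\varepsilon>0$, it also makes small report-dependent adjustments for a set of low-scoring candidates.

Let $\eta=\delta/2$ and let $D$ be a large constant. For $t=1,\dots,T=\lfloor\log_2K\rfloor+1$, block $t$ consists of the $b_t=2^{t-1}$ positions starting at position $b_t$. The remaining positions form a tail block. Put
$$g_t=\Big\lceil D\min_{t\le t'\le T}R_{b_{t'}}/b_{t'}\Big\rceil .$$
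Pool 1 consists of the best $b_1g_1$ candidates, pool 2 of the next $b_2g_2$, and so on.

The worst $\lfloor\eta n\rfloor$ candidates are *correctors*, and $c_a$ of them report $a$. The other $n'=\alpha n$ candidates are *regular*. They are read in a fixed order, given in §A.2.

The *plan* gives a regular candidate $i$ probability $y_{it}=\alpha/g_t$ of block $t$ if $i$ is in pool $t$, and $y_{it}=0$ otherwise. Let
$$u_{it}=y_{it}-\frac{b_t}{n},\qquad Y_{t,a}(\tau)=\sum_{i\text{ among the first }\tau\text{ read}}u_{it}\,\mathbf 1[x_i=a].$$
A subscript $\le t$ denotes a sum over blocks $1,\dots,t$. Call time $\tau$ *safe* if there is a real array $z$ such that, for all $t$ and $a$,

$$\sum_{a'} z_{t,a'}=0,\qquad |z_{t,a}|\le \frac{b_tc_a}{n},\qquad |z_{\le t,a}|\le\frac{\varepsilon c_a}{2},\qquad |Y_{\le t,a}(\tau)-z_{\le t,a}|\le\frac\Delta2. \tag{1}$$

This is a linear feasibility problem, and time $0$ is safe.

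**Algorithm 1 (AuditRaffle).**

1. Let $\tau^*$ be the first unsafe time, or $n'$ if there is none. Let $z$ solve (1) at time $\tau^*-1$.
2. The first $\tau^*$ regular candidates are *active* and receive their planned probabilities.
3. The other regular candidates are *inactive*. In each block, they share equally the total probability planned for them.
4. A corrector reporting $a$ receives probability $b_t/n-z_{t,a}/c_a$ of block $t$.
5. Round to an assignment with these probabilities (§A.2), put everyone else in the tail, and shuffle each block.

**Theorem 3.** *For all $B\ge1$ and $\delta\in(0,1/2]$ there are constants $D$ and $C$ with the following property. Let $\varepsilon\ge0$ and $\Delta>0$. Suppose that $R_j\ge j\ln\ell/\Delta$ for all $j$, that $R_K\le n/C$, and that*
$$S\le\Gamma .$$
*Then AuditRaffle runs in polynomial time, is $\varepsilon$-strategyproof, and has slack $\Delta+4$. On $B$-balanced reports it has depth $(CR_1,\dots,CR_K)$ with confidence $1-\delta$.*

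The proof is in §A.2.

### 3.3 Attributes Predicted by Public Data (ProxyCancel)

Re-ranking is most needed when scores and attributes are related. Suppose now that the reports are independent, with known distributions $\mu_1,\dots,\mu_n$. These might come from a platform's attribute inference model.

**Definition (proxy).** A *$(\gamma,\rho)$-proxy* consists of disjoint sets of candidates $G_1,\dots,G_\ell$, each of size at least $\gamma n$, with the following property. The matrix $M$ whose $r$-th column is the average of $\mu_i$ over $G_r$ satisfies $\|Mw\|_1\ge\rho\|w\|_1$ for all $w$.

For a binary attribute, any two large score bands with different expected compositions form a proxy.

Divide the positions into $T$ consecutive pages, of lengths $b_1,\dots,b_T$ and weights $d_1,\dots,d_T\ge0$. The *utility* of a ranking is $\sum_t d_t\sum_{i\text{ on page }t}s_i$. Top-$K$ selection is the case $b=(K,n-K)$, $d=(1,0)$. Consider the linear program

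$$\max_{y\ge0}\sum_{i,t}s_id_ty_{it}\quad\text{s.t.}\quad\sum_ty_{it}=1,\quad\sum_iy_{it}=b_t,\quad\Big|\sum_i\Big(y_{it}-\frac{b_t}n\Big)\mu_{ia}\Big|\le2\Delta. \tag{2}$$

Let $\eta=\delta/6$, $\alpha=1-2\eta$ and $m=\lfloor\eta\gamma n/2\rfloor$. Let $\kappa$ be a small constant and $h$ a large one. Write $e_1,\dots,e_\ell$ for the unit vectors.

**Algorithm 2 (ProxyCancel).**

1. Solve (2) and put $u_{it}=y_{it}-b_t/n$.
2. Draw independent uniform times $\omega_i\in[0,1]$. Candidate $i$ is a *pilot* if $\omega_i\le\eta$, a *reference* if $\eta<\omega_i\le2\eta$, and *main* otherwise.
3. If some value is reported by fewer than $\eta\gamma\rho n/2$ pilots, shuffle all candidates and stop.
4. Activate main candidates in time order, maintaining $Z_t=\sum_{i\text{ active main}}u_{it}e_{x_i}$. Stop after the first activation that makes $\|Z_t\|_1>\kappa b_t$ for some $t$.
5. For each $r$, activate the references in $G_r$ in time order, maintaining $V_r=\frac1mM^{-1}\sum e_{x_i}$, summed over those activated. Stop after the $\tau$-th if $\tau=m$, if none remain, or if $\|mV_r-\tau e_r\|_1>\kappa\tau+h$.
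6. Let $V$ have columns $V_1,\dots,V_\ell$. Give candidate $i$ the following probability of page $t$:
$$q_{it}=\frac{b_t}{n}+\begin{cases}\alpha\det(V)\,u_{it}&i\text{ an active main candidate},\\[2pt]-\frac{\alpha}{m}\big(\operatorname{adj}(V)M^{-1}Z_t\big)_r&i\text{ an active reference in }G_r,\\[2pt]0&\text{otherwise.}\end{cases}$$
7. Round to an assignment with these probabilities (§A.3), and shuffle each page.

The identity $V\operatorname{adj}(V)=\det(V)I$ makes the references cancel the main candidates' imbalance on every profile. Row $r$ of the adjugate does not involve column $r$ of $V$, so the references cannot influence their own chances.

**Theorem 4.** *For all $\ell$, all $\gamma,\rho>0$ and all $\delta\in(0,1/2]$ there are constants $\kappa,h,C$ with the following property. Suppose that a $(\gamma,\rho)$-proxy is given, that $\Delta\ge0$, and that every page has length at least $C(\Delta+\ln 2T)$. Then ProxyCancel runs in polynomial time, is strategyproof, has slack $2$, and meets exact quotas at the end of every page. Its expected utility is at least $1-\delta$ times that of every strategyproof mechanism with slack $\Delta$.*

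The proof is in §A.3.

## 4 Limits and Consequences

### 4.1 Lower Bounds

The condition in Theorem 3 is necessary for every mechanism, efficient or not.

**Theorem 5.** *Let $n\ge\ell\ln\ell$ and $R_K\le n/16$. If an $\varepsilon$-strategyproof mechanism with slack $\Delta$ has depth $(R_1,\dots,R_K)$ with confidence $1/2$ on $B$-balanced reports, then*
$$S\le2048B^4\,\Gamma .$$

The proof is in §A.4. In their common range, Theorems 3 and 5 match up to constants whenever the slack is at least $5$. Exact quotas are far more restrictive.

**Theorem 6.** *Let the reports be i.i.d., and let some value have probability $q\in(0,1)$ with $kq$ an integer. Suppose a strategyproof mechanism meets exact quotas at $k$. Then for $1\le R\le n$, the expected fraction of the top $k$ that comes from the best $R$ candidates is at most*
$$\frac{1+\sqrt{R\ln(n/R)}}{\sqrt{q(1-q)n}}+\frac{2R}{n}.$$

The proof is in §A.5.

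### 4.2 Lessons for System Design

For two equally likely groups and a sufficiently large pool, the theorems give the following picture of the top $K$ results, where $K\ge 2$.

| Gain from lying | Representation | Best depth common to the top $K$ |
|---|---|---|
| $0$ | exact quotas | $\Theta(n)$ |
| $0$ | constant slack $\ge5$ | $\Theta(K^2)$ |
| $\varepsilon$ | slack $\Delta\ge5$ | $\Theta\big(K+K^2/(\Delta+\varepsilon n)^2\big)$ |

**Positions share one budget.** With constant slack, a single strategyproof mechanism achieves depth $O(j^2\log^2(j+1))$ at every position $j\le K$. Depth $O(j^2\log(j+1))$ is impossible uniformly in $K$, because $S$ diverges.

**A very small incentive restores merit.** Depth $O(j)$ on the first $K$ positions is possible exactly when $\Delta+\varepsilon n=\Omega(\sqrt K)$. So one can keep constant slack by allowing a gain of order $\sqrt K/n$, and no smaller order suffices. In the example of §1, DetGreedy allows a gain of $1$.

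**Inferred and reported attributes are complementary.** Exact quotas at a page end can destroy merit when nothing predicts the attribute (Theorem 6). With a proxy, they add almost nothing to the cost of strategyproofness (Theorem 4).

## 5 Related Work

Prefix-constrained ranking is studied in [1, 3, 4] with attributes taken as given. Errors in inferred attributes are studied empirically in [5] and algorithmically in [6], but those errors are not strategic. Work on strategic ranking and fair classification [7, 8, 9] concerns effort or manipulated features. Aygün and Bó [10] remove the incentive to *conceal* a verifiable privilege, which is a one-directional requirement. We know of no earlier tight bounds for unrestricted misreporting.

The closest economic work is on color-blind affirmative action [11, 12], which finds optimal rules that ignore identity and meet a diversity target in the aggregate. Program (2) is a finite version of that benchmark. A blind rule cannot guarantee the composition of the list it actually produces. Theorem 4 nearly attains the blind optimum with such a guarantee on every profile. Theorem 5 shows that this is impossible, at constant slack, when reports are identically distributed.

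Our incentive condition is the impartiality axiom of peer selection [13, 14], applied to reports about oneself. Deciding a candidate's fate from earlier reports alone follows the idea of the permutation mechanism [15]. We use the rounding methods of [2, 16]. Theorem 5 applies the second-moment method for mixtures from hypothesis testing [17], and our two-parameter maximal inequality follows Cairoli [18].

## 6 Conclusion

We have answered the incentive question of [1] in two settings. When attributes are independent of public data, one inequality describes the achievable combinations of incentives, representation and merit. When a proxy exists, the optimum is essentially the value of a linear program, and it can be approached with slack two.

The constants are not optimized, and we report no experiments. The merit guarantees assume independent reports. Theorem 4 also needs known distributions, and it does not cover proxies that distinguish only some of the groups. Our incentive guarantees hold in expectation over the mechanism's coins. Whether deterministic mechanisms can match them is open.

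## A Appendix

### A.1 Proof of Proposition 1

Draw the reports i.i.d. from an arbitrary distribution $p$. Since $P_{ik}$ does not depend on $x_i$,
$$\mathbb E\,\mathrm{count}_k(a)=\sum_ip_a\,\mathbb EP_{ik}=kp_a=\mathbb E[kn_a/n].$$
Let $f(n_1,\dots,n_\ell)$ be the sum of $\mathbb E\,\mathrm{count}_k(a)-kn_a/n$ over the profiles with the given group sizes. We have shown that the homogeneous polynomial $\sum f(n_1,\dots,n_\ell)\prod_bp_b^{n_b}$ vanishes on the simplex. It therefore vanishes on the positive orthant, so $f=0$. ∎

### A.2 Proof of Theorem 3

Implicit constants depend only on $B$ and $\delta$, and not on $D$. We take $D\ge12$ sufficiently large and $C=8D$.

**Pool sizes.** Let $N_t=b_tg_t$ and $H_t=N_1+\dots+N_t$. The $g_t$ are nondecreasing, so $N_t\ge2N_{t-1}$ and $H_t\ge2H_{t-1}$. The hypotheses give

$$g_1\ge\frac{D\ln\ell}{\Delta},\qquad H_t\le2N_t\le4DR_{b_t}\le\frac n2,\qquad b_{\le T}\le\frac{n}{2g_1}. \tag{3}$$

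The indices $j\in(b_t/2,b_t]$ contribute at least $b_t^2/(4R_{b_t})$ to $S$. Hence

$$\sum_t\frac{b_t}{g_t}\le\frac1D\sum_tb_t\sum_{t'\ge t}\frac{b_{t'}}{R_{b_{t'}}}\le\frac2D\sum_t\frac{b_t^2}{R_{b_t}}\le\frac{8\Gamma}{D}. \tag{4}$$

**The reading order.** Put $H_{T+1}=n'$, and order the best $H_1$ candidates arbitrarily. Given an order of the best $H_t$, insert the next $H_{t+1}-H_t$ so that each prefix of length $\tau$ contains $\lfloor\tau H_t/H_{t+1}\rfloor$ old candidates.

In the final order, let $f_t$ be $\tau H_t/n'$ minus the number of the best $H_t$ candidates among the first $\tau$. Then $0\le f_T<1$, and $0\le f_t<1+f_{t+1}/2$ for $t<T$. So all $f_t$ lie in $[0,2)$. With $f_0=0$, summation by parts gives

$$\Big|\sum_{i\text{ among the first }\tau}u_{i,\le t}\Big|=\alpha\Big|\sum_{t'\le t}\frac{f_{t'}-f_{t'-1}}{g_{t'}}\Big|\le\frac2{g_1}\le\frac\Delta4. \tag{5}$$

**Rounding.** Split pool $t$ into $b_t$ sets of size $g_t$, one for each position of block $t$. At each such position, assign weights as follows:

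- Each active member of the position's own set gets weight $\alpha/g_t$.
- The inactive candidates share the remainder of $\alpha$ equally.
- Each corrector gets $1/b_t$ times its probability of block $t$.

By (1), the weights are nonnegative and sum to $1$ at each position. Summed over a block, they equal the prescribed probabilities.

Apply Lemma 2 to the $3\ell$ classes in $\{\text{active},\text{inactive},\text{corrector}\}\times A$. If a position draws an active class, fill it with a uniform member of that class from its own set. These sets are disjoint, so no candidate is used twice.

In any other class, all members have the same weights. By (1) and (3), each member has total weight at most $1$. The class therefore draws no more positions than it has members, and we fill those positions with uniformly random distinct members. This realizes all the prescribed probabilities exactly.

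**Slack.** Fix a profile. At the end of block $t$, the expected count of $a$ minus its proportional share is $Y_{\le t,a}(\tau^*)-z_{\le t,a}$ plus the contribution of the inactive candidates.

By (3), $|u_{i,\le t}|\le1/g_1$. Since $z$ solves (1) at time $\tau^*-1$, the first term has magnitude at most $\Delta/2+1/g_1$.

The $u_{i,\le t}$ sum to zero over the regular candidates. So by (5), the inactive candidates have equal deviations whose total has magnitude at most $2/g_1$. The expected count is thus within $\Delta/2+3/g_1\le\Delta$ of proportional. Rounding the three classes of $a$ adds at most $3$, and (S2) adds $1$.

**Incentives.** The $\tau$-th regular candidate is active exactly when times $0,\dots,\tau-1$ are safe. This does not depend on that candidate's report. If the candidate is inactive, then $\tau^*$ does not depend on the report either. Regular candidates therefore cannot change their probabilities.

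For a corrector, (1) and (S1) give $|P_{ik}-k/n|\le\varepsilon/2$ for all $k$ on every profile. So a lie gains at most $\varepsilon$.

**A maximal inequality.** Let $X_{t,a}(\tau)$ be defined like $Y_{t,a}(\tau)$, with $\xi_i=\mathbf 1[x_i=a]-p_a$ in place of the indicator. By (5),

$$|Y_{\le t,a}(\tau)-X_{\le t,a}(\tau)|\le\Delta/4. \tag{6}$$

Fix $a$, a number $L>0$, and an interval of blocks $I=[t_0,t_1]$. Put $\sigma^2=\sum_{t\in I}b_t/g_t$. We claim that, with probability at least $1-10e^{-L}$,

$$\max_{\tau,\;t\in I}\Big|\sum_{t'=t_0}^tX_{t',a}(\tau)\Big|\le4\sqrt{p_a\sigma^2L}+\frac{2L}{g_{t_0}}. \tag{7}$$

Write the sum as $F_t(\tau)-F'_t(\tau)$, where $F$ collects the terms $y_{it'}\xi_i$ and $F'$ collects the terms $(b_{t'}/n)\xi_i$. For $|\lambda|\le g_{t_0}$, the inequality $e^w\le1+w+w^2$ on $[-1,1]$ gives
$$\mathbb Ee^{\lambda F_{t_1}(n')}\le e^{\lambda^2p_a\sigma^2}.$$

When the pools are revealed one at a time, $\max_\tau e^{\lambda F_t(\tau)}$ is a submartingale in $t$. Its final expectation is at most $4e^{\lambda^2p_a\sigma^2}$, by Doob's $L^2$ inequality applied in $\tau$ to $e^{\lambda F_{t_1}(\tau)/2}$. Doob's maximal inequality, used for both signs, gives for $0<\lambda\le g_{t_0}$
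$$\Pr[\max|F|\ge w]\le8e^{-\lambda w+\lambda^2p_a\sigma^2}.$$

Let $b=\sum_{t\in I}b_t$. Then $|F'|$ is at most $b/n$ times the largest absolute partial sum of the $\xi_i$. We have $b/n\le1/g_{t_0}$, and $b^2\le\sigma^2H_T\le\sigma^2n$ by Cauchy–Schwarz. So $F'$ obeys the same tail bound, with $2$ in place of $8$. Taking $\lambda=\min\{g_{t_0},\sqrt{L/(p_a\sigma^2)}\}$ and $w=L/\lambda+\lambda p_a\sigma^2$ proves (7).

**All times are safe with probability at least $1-\eta$.** Take $L=\ln(40\ell/\eta)=O(\ln\ell)$. One application of (7) to all values $a$ then fails with probability at most $\eta/4$. Recall that $1/(B\ell)\le p_a\le B/\ell$.

*Case 1: $\varepsilon n\le\ell\Delta$.* Here $\Gamma\le4\ell\Delta^2/\ln\ell$. By (3) and (4), the bound (7) for $I=[1,T]$ is $O(\Delta/\sqrt D)\le\Delta/4$. By (6), $z=0$ solves (1) at every time.

*Case 2: $\varepsilon n>\ell\Delta$.* Call block $t$ *small* if $N_t<D\ell\ln\ell$, and *large* otherwise. The small blocks form an initial interval. At time $\tau$, set $z_{t,a}=0$ on small blocks and $z_{t,a}=X_{t,a}(\tau)$ on large ones. The first condition of (1) holds because $\sum_aX_{t,a}=0$.

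The small blocks have $\sigma^2\le2D\ell\ln\ell/g_1^2$. For them, (7) is $O(\sqrt D\ln\ell/g_1)=O(\Delta/\sqrt D)$. Together with (6), this gives the fourth condition.

If there is no large block, we are done. Otherwise $n\ge D\ell\ln\ell$, and a Chernoff bound gives $c_a\ge\eta n/(4B\ell)$ for all $a$, except with probability $\eta/4$.

In this case $\Gamma\le4(\varepsilon n)^2/(\ell\ln\ell)$ and $\Delta<\varepsilon n/\ell$. So (7) on the interval of large blocks is $O(\varepsilon n/(\ell\sqrt D))\le\varepsilon c_a/2$. This is the third condition.

Finally, apply (7) to the $r$-th large block alone, with $L+r$ in place of $L$. That block has $N_t\ge2^{r-1}D\ell\ln\ell$, so
$$|z_{t,a}|\le\frac{b_t}{\ell}\cdot O\!\left(\sqrt{\frac{\ell(L+r)}{N_t}}+\frac{\ell(L+r)}{N_t}\right)=O\!\left(\frac{b_t}{\ell\sqrt D}\right)\le\frac{b_tc_a}{n}.$$
This is the second condition. These last applications fail with total probability at most $(\eta/4)\sum_{r\ge1}e^{-r}\le\eta/4$. The four failure probabilities sum to at most $\eta$.

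**Depth.** If all times are safe, every regular candidate is active. A position $j$ in block $t$ then holds a member of pool $t$ with probability $\alpha\ge1-\eta$. By (3), that member is among the best $4DR_{b_t}\le CR_j$. The confidence is at least $(1-\eta)^2\ge1-\delta$. ∎

### A.3 Proof of Theorem 4

Choose $\kappa\le\rho\eta\gamma/32$ with $(1+\kappa)^\ell\le1+\eta/2$. Then choose $h$ large, and finally $C$ large. All page lengths, and hence $n$, are at least $C\ln2$. In particular, we may assume $m\ge\eta\gamma n/4$ and $\kappa b_t\ge1$.

**The benchmark.** Take any strategyproof mechanism with slack $\Delta$, and let $y_{it}$ be the overall probability that $i$ is on page $t$. By strategyproofness and independence, the expected number of candidates reporting $a$ on page $t$ is $\sum_iy_{it}\mu_{ia}$. The actual number is always within $2\Delta$ of $b_tn_a/n$. So $y$ is feasible for (2), and the optimum of (2) bounds the mechanism's expected utility.

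**The determinant.** Suppose step 5 activates $\tau_r$ references in $G_r$. The last activation changes $mV_r-\tau e_r$ by at most $1+1/\rho$ in $1$-norm. Hence, on every profile,
$$V_r=\frac{\tau_r}{m}(e_r+f_r)+f'_r,\qquad\|f_r\|_1\le\kappa,\qquad\|f'_r\|_1\le\frac{h+1+1/\rho}{m}.$$
A determinant is multilinear and is bounded in magnitude by the product of the $1$-norms of its columns. Therefore
$$\det V=\zeta\prod_r\frac{\tau_r}{m}+\zeta',\qquad|\zeta-1|\le\frac\eta2,\qquad|\zeta'|\le\frac{C_0}{n},$$
where $C_0$ does not depend on $C$. For large $C$ we obtain three facts:

- $-C_0/n\le\det V\le1+\eta$.
- $\det V\ge1-\eta$ if every $\tau_r$ equals $m$.
- Every entry of $\operatorname{adj}(V)$ has magnitude at most $2$.

**The probabilities are valid.** We show that $q_{it}\ge\eta b_t/n$. For an active main candidate,
$$q_{it}=(1-\alpha\det V)\frac{b_t}{n}+\alpha\det(V)\,y_{it}. \tag{8}$$
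If $\det V\ge0$, the claim follows from $\alpha\det V\le1-\eta$. If $\det V<0$, then $q_{it}\ge(b_t-C_0)/n\ge\eta b_t/n$.

For an active reference, step 4 ensures $\|Z_t\|_1\le\kappa b_t+1\le2\kappa b_t$. So
$$|q_{it}-b_t/n|\le\frac{4\kappa b_t}{\rho m}\le\frac{b_t}{2n}.$$

Also $\sum_tq_{it}=1$, because $\sum_tu_{it}=0$ and hence $\sum_tZ_t=0$.

**Exact cancellation.** The vectors $e_{x_i}$ of the active references in $G_r$ sum to $mMV_r$. Thus, on every profile,
$$\sum_i\Big(q_{it}-\frac{b_t}{n}\Big)e_{x_i}=\alpha\det(V)Z_t-\alpha MV\operatorname{adj}(V)M^{-1}Z_t=0. \tag{9}$$
So group $a$ has total probability exactly $b_tn_a/n$ on page $t$.

**Rounding and slack.** If the algorithm stops in step 3, exact quotas hold at every prefix. Otherwise $n_a\ge\eta\gamma\rho n/2$ for all $a$.

Apply Lemma 2 to all $n$ positions with weights $n_a/n$, and let $\nu_{ta}$ count the positions of page $t$ that draw $a$. Then $\nu_{ta}-b_tn_a/n$ has mean zero and magnitude less than $2$, and $\sum_t\nu_{ta}=n_a$. For a candidate $i$ reporting $a$, put
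$$\tilde q_{it}=q_{it}+\frac{\nu_{ta}-b_tn_a/n}{n_a}\;\ge\;\frac{\eta b_t}{n}-\frac{4}{\eta\gamma\rho n}\;\ge\;0 .$$

By (9), the matrix $\tilde q$ restricted to group $a$ has row sums $1$ and integer column sums $\nu_{ta}$. Dependent rounding [16] samples, in polynomial time, a $0$–$1$ matrix with the same row and column sums and with expectation $\tilde q$. Since $\mathbb E\tilde q=q$, this realizes $q$. The counts $\nu_{ta}$ meet exact quotas at every page end, so (S2) gives slack $2$.

**Incentives.** Fix the times $\omega$. A pilot's position is uniform whatever is reported. No other candidate affects step 3, and no candidate affects their own activation.

An active main candidate's probabilities otherwise depend only on $V$, which is computed from references. Those of an active reference in $G_r$ depend on the $Z_t$, which are computed from main candidates, and on row $r$ of $\operatorname{adj}(V)$, which is computed from references outside $G_r$. So $q_{it}$ never depends on $x_i$, and (S1) gives strategyproofness.

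**The tests rarely fail.** Let $\mathcal E$ be the event that step 3 is passed, all main candidates are activated, and every $\tau_r$ equals $m$. We show that each requirement fails with probability at most $\eta/3$.

*Pilots.* Since $\|M^{-1}e_a\|_1\le1/\rho$, row $a$ of $M$ has an entry of at least $\rho$. The expected number of pilots reporting $a$ is therefore at least $\eta\gamma\rho n$. Hoeffding's inequality gives the claim for large $n$.

*Main candidates.* Fix $t$ and $a$. Let $w$ be either $(y_{it})_i$ or the constant vector $b_t/n$. In both cases $w\in[0,1]^n$ and $\sum_iw_i=b_t$. For $\omega\in[2\eta,1]$, the sum
$$W(\omega)=\sum_iw_i\mathbf 1[x_i=a,\ 2\eta<\omega_i\le\omega]$$
is nondecreasing in $\omega$, has mean $(\omega-2\eta)\sum_iw_i\mu_{ia}$, and has variance at most $b_t$.

Let $\kappa'=\kappa/(8\ell)$, and apply Bernstein's inequality on a grid of mesh at most $\kappa'$. By monotonicity, $|W-\mathbb EW|\le2\kappa'b_t$ for all $\omega$, except with probability $2(2+1/\kappa')e^{-\kappa'^2b_t/3}$. Since $b_t\ge C\ln2T$, the union bound over $t$, $a$ and both choices of $w$ is at most $\eta/3$. Subtracting the two sums and using (2), we get at all times
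$$\|Z_t\|_1\le\ell(2\Delta+4\kappa'b_t)\le\kappa b_t,$$
because $b_t\ge C\Delta$.

*References.* With probability tending to $1$ as $n$ grows, every $G_r$ contains at least $m$ references, and its empirical attribute distribution is within $\rho\kappa/2$ of $Me_r$ in $1$-norm. Condition on such reports and reference counts. The first $m$ references in $G_r$ form a uniform ordered sample without replacement.

We apply Hoeffding's inequality for such samples. For every $r$ and every $\tau\le m$, the count vector of the first $\tau$ is within $\rho(\kappa\tau/2+h)$ of its mean in $1$-norm, except with probability
$$2\ell^2\sum_{\tau\ge1}\exp\Big(-\frac{2\rho^2}{\ell^2}\Big(\frac{\kappa^2\tau}{4}+\kappa h\Big)\Big).$$
This is at most $\eta/6$ for large $h$. Outside this event, $\|mV_r-\tau e_r\|_1\le\kappa\tau+h$ throughout, so $\tau_r=m$.

**Utility.** For each $i$, with probability at least $1-3\eta$, the event $\mathcal E$ holds and $i$ is main. In that case (8) gives $q_{it}\ge(1-2\eta)(1-\eta)y_{it}$. Hence
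$$\mathbb Eq_{it}\ge(1-6\eta)y_{it}=(1-\delta)y_{it}.$$
Scores and page weights are nonnegative, so the expected utility is at least $1-\delta$ times the optimum of (2). ∎

### A.4 Proof of Theorem 5

We plant a small excess of one group among the best candidates. The mechanism cannot reliably detect the excess, so it keeps selecting them. Its incentive constraint then carries the excess into the top $K$.

**Weights.** Put $v_i=\sum_{j:R_j\ge i}1/R_j$, which is nonincreasing in $i$. Direct summation gives

$$\sum_iv_i=K,\qquad\sum_iv_i^2=\sum_j\frac{2j-1}{R_j}\le2S,\qquad\sum_jv_{R_j}\ge S. \tag{10}$$

Moreover $S\ge K^2/(2R_K)$, so $K^2/n\le S/8$. Let $\theta_i=\beta v_i$, where $\beta>0$ is defined by
$$2\beta^2S=(\ell-1)\ln(1+\ell/4)/B^2 .$$
The right side bounds $\sum_i\theta_i^2$. It follows that $\theta_i\le(\ell-1)/B$ and $\sum_i\theta_i\le\sqrt{n\ell\ln\ell}\le n$.

**Planted distributions.** Let $\phi_a(b)=(\mathbf 1[b=a]-p_a)/(1-p_a)$. Under $p$,
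$$\mathbb E\phi_a=0,\qquad\mathbb E\phi_a^2=\frac{p_a}{1-p_a}\le\frac{B}{\ell-1},\qquad\mathbb E\phi_a\phi_{a'}\le0\quad(a\ne a').$$
Each function $1+\theta_i\phi_a$ is nonnegative and has mean $1$. So $\Lambda_a(x)=\prod_i(1+\theta_i\phi_a(x_i))$ is the density, relative to $p^{\otimes n}$, of a product distribution $Q_a$. Under $Q_a$, candidate $i$ reports $a$ with probability $p_a(1+\theta_i)$.

By independence, $\mathbb E\Lambda_a^2\le1+\ell/4$, and $\mathbb E\Lambda_a\Lambda_{a'}\le1$ for $a\ne a'$. The density of the mixture $Q=\frac1\ell\sum_aQ_a$ therefore has variance at most $1/4$. By Cauchy–Schwarz, $Q$ is within total variation distance $1/4$ of $p^{\otimes n}$.

Under $Q$, then, position $j$ holds one of the best $R_j$ candidates with probability at least $1/4$. By (10),

$$\sum_iv_i\Big(\mathbb E_QP_{iK}-\frac Kn\Big)\ge\frac S4-\frac{K^2}{n}\ge\frac S8. \tag{11}$$

**Incentives and slack.** Since $Q_a$ is a product distribution, $\varepsilon$-strategyproofness gives
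$$\mathbb E_{Q_a}[P_{iK}\mid x_i=a]\ge\mathbb E_{Q_a}P_{iK}-\varepsilon.$$
Using $\sum_iP_{iK}=K$, we obtain

$$\begin{aligned}\Delta&\ge\mathbb E_{Q_a}\Big[\mathrm{count}_K(a)-\frac{Kn_a}{n}\Big]\ge\sum_ip_a(1+\theta_i)\Big(\mathbb E_{Q_a}P_{iK}-\frac Kn-\varepsilon\Big)\\&\ge p_a\Big[\sum_i\theta_i\Big(\mathbb E_{Q_a}P_{iK}-\frac Kn\Big)-2\varepsilon n\Big].\end{aligned}$$

Divide by $p_a\ge1/(B\ell)$, average over $a$, and apply (11). This gives
$$\beta S/8\le2B(\ell\Delta+\varepsilon n).$$
Since $1+\ell/4\ge\sqrt\ell$ and $\ell-1\ge\ell/2$, we have $\beta^2S\ge\ell\ln\ell/(8B^2)$. Squaring the last display yields $S\le2048B^4\Gamma$. ∎

### A.5 Proof of Theorem 6

Let $a$ be the value of probability $q$, and put $U=\mathrm{count}_k(a)-kq$. Since $kq$ is an integer, exact quotas force $U\ge0$ when $n_a/n\ge q$, and $U\le0$ when $n_a/n\le q$. Proposition 1 gives $\mathbb E[U\mid n_a]=k(n_a/n-q)$. Hence

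$$\mathbb E|U|=k\,\mathbb E|n_a/n-q|\le k\sqrt{q(1-q)/n}. \tag{12}$$

Let $\xi_i=\mathbf 1[x_i=a]-q$ and $N=\sum_{i\le R}\xi_i$. Let $F$ be $N$ clipped to $[-\lambda,\lambda]$, where $\lambda=1+\sqrt{R\ln(n/R)}$. Then
$$\mathbb E[UF]=\sum_i\mathbb E[P_{ik}\xi_iF].$$
The terms with $i>R$ vanish, because $P_{ik}F$ does not depend on $x_i$.

For $i\le R$, condition on the other reports. The term becomes $q(1-q)P_{ik}$ times the increase in $F$ when $x_i$ changes from another value to $a$. This increase is nonnegative, and it equals $1$ if $|N|\le\lambda-1$ for either choice of $x_i$. Therefore
$$\lambda\,\mathbb E|U|\ge\mathbb E[UF]\ge q(1-q)\Big(\sum_{i\le R}\mathbb EP_{ik}-k\Pr[|N|>\lambda-1]\Big).$$
Hoeffding's inequality bounds the last probability by $2R/n$. Substituting (12) and dividing by $kq(1-q)$ proves the theorem. ∎
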